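# Gap-uniform Optimal Regret for Position-based Multiple-play Bandits with Unknown Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider placing $K$ ads in $L$ slots when neither the quality of the ads nor the discount of the slots is known. Komiyama, Honda and Takeda showed that the optimal regret on a fixed instance is $C^*\log T+o(\log T)$, provided that the program defining $C^*$ has a unique solution. We replace this limit by an inequality that holds at every horizon and stays sharp as the gaps between the ads shrink. Let $\Delta$ be the gap between the two best allocations and let $\Lambda=\log(e+T\Delta^2)$. One anytime algorithm has regret at most $C^*(\Lambda+B\Lambda^{3/4})$, where $B$ depends neither on $T$ nor on the gaps between the ads. The solution of the program need not be unique, and the same algorithm has $O(\sqrt T)$ worst-case regret. A finite-time lower bound matches the leading term $C^*\Lambda$.

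## 1 Introduction

A web page usually displays several ads, and an ad is clicked less often when it appears lower on the page. The position-based model describes this effect by writing a click probability as the product of an ad factor and a slot factor. Lagrée et al. [13] studied the resulting bandit problem with known slot factors. When these factors must also be learned, the system has to move ads between slots to separate the two effects.

Komiyama, Honda and Takeda [12] determined the asymptotic cost of doing so. They derived a lower bound $C^*\log T-o(\log T)$ of Graves–Lai type [9]. Their Theorem 6 states that the PMED-Hinge algorithm attains it whenever the optimal exploration rates are unique. The instance is fixed in that theorem, and the remainder in its proof contains terms that are doubly exponential in the inverse gaps. It therefore does not describe the regret when some ads are close relative to the horizon.

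Later work addresses parts of this issue. TopRank [16] and UniRank [8] have logarithmic regret bounds for ranking, but not with the constant $C^*$. Algorithms for general structured problems attain the Graves–Lai constant under various regularity conditions [2, 4, 5], and Wagenmaker and Foster [21] give finite-time bounds for general model classes. Some of these methods already allow non-unique exploration rates. For linear bandits, asymptotic optimality has been combined with nearly minimax regret [11, 20]. The leading term of these instance-optimal bounds is $C^*\log T$, or a slightly larger multiple of $\log T$.

For independent arms, Lai [14] showed that $\log T$ must be replaced by $\log(T\Delta^2)$ to obtain a statement that is sharp for small gaps. Finite-time versions for Gaussian arms appear in [15, 18]. These arguments treat one arm at a time. With unknown position bias, the comparisons are coupled through the slots, and the exploration rates solve a semi-infinite program whose value diverges as $\Delta\to0$.

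We prove a theorem of Lai's type for this coupled problem. First, we give a finite-time lower bound with leading term $C^*\log(e+T\Delta^2)$ (Section 3). Second, we construct an anytime algorithm that needs no knowledge of the instance (Section 4). Third, we show that the exploration program is stable uniformly in the gaps, and we compute its value up to a factor that is close to one when clicks are rare (Section 5). Finally, we prove the matching upper bound, and we show that no such bound can also be uniform over all slot factors (Section 6).

## 2 Problem Setup

Let $1\le L<K$. An instance is $\nu=(\theta,\kappa)$ with $\theta\in(0,1)^K$ and $1=\kappa_1>\dots>\kappa_L>0$. We write $\Theta$ for the set of instances and $\bar\Theta$ for its closure, and we put $\kappa_{L+1}=0$. The pair $a=(i,l)$, meaning arm $i$ in slot $l$, has click probability $\mu_a=\theta_i\kappa_l$.

An allocation $v=(v_1,\dots,v_L)$ lists $L$ distinct arms and is identified with its pairs $(v_l,l)$. In round $t$ the system plays an allocation $I(t)$ and observes an independent $\mathrm{Ber}(\mu_a)$ reward for each $a\in I(t)$. Define
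$$\mu(v)=\sum_{a\in v}\mu_a,\qquad r(v)=\max_{v'}\mu(v')-\mu(v),\qquad R_T(\nu)=\mathbb E_\nu\sum_{t=1}^T r(I(t)).$$

Let $\Delta$ be the second smallest value of $r$, counted with multiplicity. In the analysis we label the arms so that $\theta_1\ge\dots\ge\theta_K$. Summation by parts gives
$$r(v)=\sum_{l=1}^L(\kappa_l-\kappa_{l+1})\sum_{j\le l}(\theta_j-\theta_{v_j}),\qquad \Delta=\min_{l\le L}(\kappa_l-\kappa_{l+1})(\theta_l-\theta_{l+1}).\tag{1}$$
The allocation $v^*=(1,\dots,L)$ is optimal, and it is the only optimal one exactly when $\Delta>0$. We also use
$$g_a=\min_{v\ni a}r(v),\qquad \bar g_a=\max(g_a,\Delta),\qquad p(i)=\min(i-1,L),\qquad \Lambda=\log(e+T\Delta^2).$$
These definitions extend to $\bar\Theta$. Primes and hats on $\nu$ carry over to all derived quantities.

Our sharp bounds are uniform on
$$\Theta_\eta=\{\nu\in\Theta:\ \eta\le\mu_a\le1-\eta\ \text{ for all }a,\quad \kappa_l-\kappa_{l+1}\ge\eta\ \text{ for all }l\le L\}.$$
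Every instance belongs to some $\Theta_\eta$, and the arms of an instance in $\Theta_\eta$ may be arbitrarily close.

Throughout, $c$ denotes an absolute constant, $B_0$ a constant bounded by a polynomial in $K$, and $B$ a constant bounded by a polynomial in $K$ and $1/\eta$. Their values may change between occurrences.

## 3 Regret Lower Bound

A *design* $q$ gives a weight $q(v)\ge0$ to each allocation. Write
$$|q|=\sum_vq(v),\quad q_a=\sum_{v\ni a}q(v),\quad r(q)=\sum_vq(v)r(v),\quad D_q(\mu,\mu')=\sum_aq_a\,d(\mu_a,\mu'_a),$$
where $d$ is the Bernoulli KL divergence. Both $r(q)$ and $D_q$ depend on $q$ only through the marginals $q_a$.

Let $\mathcal A(v)$ be the set of $\nu'\in\Theta$ for which $v$ is not the unique optimal allocation. Thus $\nu'\in\mathcal A(v^*)$ if and only if $\theta'_i\ge\theta'_{p(i)}$ for some $i\ge2$. For $\nu\in\bar\Theta$ with $\Delta>0$, call $\nu'$ *confusing* if $\nu'\in\mathcal A(v^*)$ and $\mu'_a=\mu_a$ for all $a\in v^*$. Define
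$$C^*(\nu)=\min\{r(q):\ q(v^*)=0,\ \ D_q(\mu,\mu')\ge1\text{ for every confusing }\nu'\}.\tag{2}$$
The feasible set is closed and is nonempty by Theorem 2 below. Since $r(q)\ge\Delta|q|$ on this set, a minimizer exists. We let $q^*(\nu)$ be any minimizer.

The value (2) is the constant of [12]. The nonnegative matrices with equal line sums used there are exactly the nonnegative combinations of permutation matrices.

**Theorem 1.** (Finite-time lower bound) *Fix $T\ge1$ and $G\ge1$. Suppose that an algorithm, which may know $T$, satisfies*
$$R_T(\nu')\le G\Lambda'/\Delta'\qquad\text{for all }\nu'\in\Theta\text{ with }\Delta'>0.\tag{3}$$
*Then every $\nu\in\Theta_\eta$ with $\Delta>0$ satisfies*
$$R_T(\nu)\ge C^*(\nu)\bigl(\Lambda-B\log(2G\Lambda)\bigr).$$

The proof is in Appendix D. Condition (3) takes the place of strong consistency at a finite horizon. Any guarantee of the usual form $O(\log T/\Delta)$ implies it with $G=O(\log T)$. Our algorithm satisfies it with $G=B_0$.

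## 4 Algorithm

Our algorithm, Pilot-and-Verify (PV), keeps two separate sets of observations. The *pilot* estimates the instance and determines the exploration designs. The *record* holds the rewards obtained from those designs and is used only for testing.

### 4.1 PV Algorithm

The pilot is a sequence of levels $m=1,2,\dots$. Level $m$ returns an estimate $\hat\nu_m\in\bar\Theta$, with regret function $\hat r_m$, gap $\hat\Delta_m$ and a best allocation $\hat v_m$. Levels are run in order, each at most once, when their output is first needed. For epoch $k$, define
$$m_k=\min\{m\in[k]:2^m\hat\Delta_m\ge(k-m)^{3/4}\},\qquad m'_k=\min\{m\in[k]:2^m\hat\Delta_m\ge4(k-m)\}.$$
Both sets contain $k$, and $m_k\le m'_k$.

Let $u$ be the design with unit weight on each of the $K$ cyclic allocations $(j+1,\dots,j+L)$ modulo $K$, so that $u_a=1$ for every pair. Let $\delta_v$ put unit weight on $v$. Write $N_a$ and $\bar\mu_a$ for the count and empirical mean of pair $a$ in the record, and set
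$$\beta(s)=(s+1)\log4+2KL\log(2s+1).$$

**Algorithm 1** (PV)

Play each cyclic allocation $KL$ times and enter the rewards in the record. Set the residual design $\rho$ to zero. For each epoch $k=1,2,\dots$, do the following.

1. Set $m=m_k$ and $s=k-m$. If $s=0$, set $q^{(k)}=0$ and go to Step 5.
2. Set $q^{(k)}=(1+s^{-1/4})(\log4)\,q^*(\hat\nu_m)+s^{-1/4}u+s4^m\delta_{\hat v_m}$.
3. Rewrite $\rho+q^{(k)}$ as a design with the same marginals and at most $KL$ allocations in its support. Play the integer part of each weight and enter the rewards in the record. Keep the fractional parts as the new $\rho$.
4. If $\sum_aN_a\,d(\bar\mu_a,\mu'_a)\ge\beta(s)$ for every $\nu'\in\mathcal A(\hat v_m)$, play $\hat v_m$ for $4^k$ rounds and end the epoch.
5. Play $\hat v_{m'_k}$ for $4^k$ rounds.

Step 3 is possible by Carathéodory's theorem for cones. Rewards from Steps 4 and 5 are discarded, and all ties are broken by fixed rules.

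Typically, designs begin to accumulate when $4^k$ is about $\Delta^{-2}$. Each later epoch adds about $\log4$ units of information, which gives a total of about $\log(T\Delta^2)$.

The pattern of estimating, testing and falling back comes from [17, 5]. Tracking a sum of plug-in designs comes from [6], and its use with non-unique optima from [3]. A threshold based on the ratio of the horizon to the sample size goes back to [14].

### 4.2 Pilot Estimates

Put $\hat r_0\equiv0$ and $w=2\log(4eKL)$.

**Algorithm 2** (Level $m$ of the pilot)

1. For each pair $a$, choose an allocation $v^a\ni a$ that minimizes $\hat r_{m-1}$. Play it
$$M_a=\left\lceil\frac{20L^2w\,2^m}{\hat r_{m-1}(v^a)+2^{-m}}\right\rceil$$
times, and let $\check\mu_a$ be the mean reward of $a$ in these rounds.
2. Return a minimizer $\hat\nu_m$ of $\max_aM_a(\check\mu_a-\mu'_a)^2$ over $\nu'\in\bar\Theta$.

This is a form of inverse gap weighting [1, 19]. As in [10], nothing is eliminated, and the effect of an inaccurate level decays geometrically.

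## 5 Optimizations

This section gives the properties of program (2) that the analysis needs. The first concerns its value. Let $\psi(x,y)=x\log(x/y)-x+y$ and
$$\bar C(\nu)=\sum_{i=2}^K\frac{(\kappa_{p(i)}-\kappa_{p(i)+1})(\theta_{p(i)}-\theta_i)}{\kappa_{p(i)}\psi(\theta_i,\theta_{p(i)})+\kappa_{p(i)+1}\psi(\theta_{p(i)},\theta_i)}.$$

**Theorem 2.** (Value of the program) *Let $\Delta>0$. If $\nu\in\bar\Theta$, then $C^*(\nu)\le K/(2\Delta)$. If $\nu\in\Theta$, then*
$$(1-\theta_1)\bar C(\nu)\le C^*(\nu)\le\bar C(\nu).$$
*If $\nu\in\Theta_\eta$, then $C^*(\nu)\ge\eta^4/(2\Delta)$.*

The upper bounds compare neighbouring arms, as do [8] and Remark 3 of [12]. The lower bound shows that other forms of exploration save at most a fraction $\theta_1$. On the eight real-data instances of [12], $\theta_1\le0.147$.

Program (2) treats the means on $v^*$ as exactly known, while an algorithm knows them only approximately. The next lemma turns an approximately confusing instance into an exactly confusing one. It also provides the margin needed for Theorem 1.

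**Lemma 3.** (Repair of an alternative) *Let $\nu\in\Theta_\eta$, $\Delta>0$ and $0<\tau\le1/B$. Suppose that $\nu'\in\mathcal A(v^*)$ and $|\mu'_a-\mu_a|\le\tau$ on $v^*$. Then there is a confusing $\nu''$ under which $v^*$ is suboptimal, such that $\Delta''\ge\tau/B$ and, for every design $q$,*
$$\sqrt{D_q(\mu,\mu'')}\le\sqrt{D_q(\mu,\mu')}+B\tau\sqrt{|q|}.$$

**Lemma 4.** (Gap-uniform stability) *Let $\nu\in\Theta_\eta$, $\Delta>0$ and $0<\epsilon\le1/B$, and let $q$ be any minimizer of (2). Suppose that $\tilde\mu_a\in[0,1]$ and $|\tilde\mu_a-\mu_a|\le\epsilon\sqrt{\Delta\bar g_a}$ for all $a$. Then*
$$D_q(\tilde\mu,\mu')\ge1-B\epsilon$$
*for every $\nu'\in\mathcal A(v^*)$ with $|\mu'_a-\mu_a|\le\epsilon\Delta$ on $v^*$.*

Lemma 4 asks for less accuracy on pairs that are expensive to play. Reaching that accuracy costs regret of order $1/(\epsilon^2\Delta)$ per pair, which has the same dependence on $\Delta$ as $C^*$. The proofs are in Appendices B and C.

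## 6 Analysis

Our main result is the following theorem, proved in Appendix E.

**Theorem 5.** (Gap-uniform optimality of PV) *The algorithm PV, which uses only $K$ and $L$, satisfies the following for every $T\ge1$.*

*(i) For every $\eta>0$ and every $\nu\in\Theta_\eta$ with $\Delta>0$,*
$$R_T(\nu)\le C^*(\nu)\bigl(\Lambda+B\Lambda^{3/4}\bigr).$$

*(ii) For every $\nu\in\Theta$, including instances with tied arms,*
$$R_T(\nu)\le B_0\min\{\sqrt T,\ \Lambda/\Delta\}.$$

On a fixed instance, part (i) gives $C^*\log T+O(\log^{3/4}T)$. This is the conclusion of Theorem 6 of [12], with a rate and without the uniqueness assumption. Combining Theorems 1 and 5 also settles the case in which the instance varies with the horizon.

**Corollary 6.** *Let $\nu_T\in\Theta_\eta$ have gaps $\Delta_T$ with $T\Delta_T^2\to\infty$, however slowly. Then PV satisfies*
$$\frac{R_T(\nu_T)}{C^*(\nu_T)\log(T\Delta_T^2)}\to1.$$
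*For any algorithm satisfying (3) with $\log G=o(\log(T\Delta_T^2))$, the limit inferior of this ratio is at least $1$.*

For example, if $\Delta_T=T^{-\alpha}$ with $0<\alpha<1/2$, the optimal regret is asymptotic to $(1-2\alpha)C^*\log T$. A bound with leading term $C^*\log T$ is therefore not sharp in this regime.

The constant $B$ cannot be made independent of $\eta$. Program (2) can sort arms cheaply in slots that, at a given horizon, have not yet produced a click.

**Theorem 7.** (No uniformity over all slot factors) *Let $L\ge3$. Every algorithm, even one that knows $T$, satisfies*
$$\liminf_{T\to\infty}\ \sup_\nu\frac{R_T(\nu)}{C^*(\nu)\log T}\ge L-1,$$
*where the supremum is over $\nu\in\Theta$ with distinct $\theta_i\in[1/4,3/4]$.*

## 7 Conclusion

With unknown position bias, the optimal regret is $C^*\log(T\Delta^2)$ to first order, uniformly on $\Theta_\eta$ as $T\Delta^2\to\infty$. One anytime algorithm attains it together with $O(\sqrt T)$ worst-case regret.

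Like the analysis in [12], ours assumes exact optimization, although PV solves only $O(\log T)$ optimization problems. The polynomials $B_0$ and $B$ have not been optimized. We leave open the exact order of the remainder, and whether the separation of the slots can be dropped when click probabilities stay away from $0$ and $1$.

## A Facts

**Fact 8.** (Chernoff and Pinsker) *The mean $\bar x$ of $n$ independent $\mathrm{Ber}(x)$ variables satisfies $\mathbb P(n\,d(\bar x,x)\ge t)\le2e^{-t}$. Also, $d(x,y)\ge2(x-y)^2$.*

**Fact 9.** (Change of measure [7]) *Let $q(v)$ be the expected number of plays of $v$ in $T$ rounds under $\nu$. For every $\nu'\in\Theta$ and every event $F$ determined by these rounds,*
$$D_q(\mu,\mu')\ge\mathbb P_\nu(F)\log\frac1{\mathbb P_{\nu'}(F)}-\log2.$$

**Lemma 10.** (Change of the first argument) *Let $\mu_a\in[\eta,1-\eta]$, $\mu'_a\in(0,1)$, $\tilde\mu_a\in[0,1]$ and $q_a\ge0$. With $H=D_q(\mu,\mu')$,*
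$$D_q(\tilde\mu,\mu')\ge H-\eta^{-2}\Bigl(H\max_a|\tilde\mu_a-\mu_a|+\sqrt{H\textstyle\sum_aq_a(\tilde\mu_a-\mu_a)^2}\Bigr).$$

*Proof.* Let $x=\mu_a$ and $y=\mu'_a$. The convex function $d(\cdot,y)$ has derivative $\lambda=\log\frac{x(1-y)}{y(1-x)}$ at $x$. If $y\le x$, then
$$0\le x\lambda=d(x,y)+\log\frac{1-y}{1-x}\le d(x,y)+\frac{x-y}\eta.$$
Hence $|\lambda|\le\eta^{-2}(d(x,y)+\sqrt{d(x,y)})$. The case $y>x$ follows by replacing $(x,y)$ with $(1-x,1-y)$. Sum the tangent inequalities with weights $q_a$ and apply Cauchy–Schwarz. □

## B Proof of Theorem 2

The representations $d(x,y)=\int_x^y\frac{t-x}{t(1-t)}\,dt$ and $\psi(x,y)=\int_x^y\frac{t-x}t\,dt$ give
$$\psi(x,y)\le d(x,y)\le\frac{\psi(x,y)}{1-\max(x,y)}.\tag{4}$$
Also, $\psi$ is homogeneous of degree one.

*Upper bounds.* For $i\ge2$, write $p=p(i)$ and let $v^{(i)}$ be $v^*$ with arms $i$ and $p$ exchanged. Then $r(v^{(i)})=(\kappa_p-\kappa_{p+1})(\theta_p-\theta_i)$.

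A confusing $\nu'$ has $\theta'_i\ge\theta'_p$ for some $i$. For this $i$ we have $\mu'_{i,p}\ge\mu_{p,p}$, and also $\mu'_{p,i}\le\mu_{i,i}$ if $i\le L$. One play of $v^{(i)}$ therefore contributes divergence at least
$$J_i=d(\mu_{i,p},\mu_{p,p})+\mathbf 1\{i\le L\}\,d(\mu_{p,i},\mu_{i,i}).$$
By Pinsker's inequality, $J_i\ge2r(v^{(i)})^2$. The weights $1/(2r(v^{(i)})^2)$ are thus feasible, and $C^*\le K/(2\Delta)$. For $\nu\in\Theta$, the weights $1/J_i$ and (4) give
$$C^*\le\sum_{i=2}^Kr(v^{(i)})/J_i\le\bar C.\tag{5}$$

*Lower bound.* Define confusing instances $\nu^{(i)}$ as follows. For $i>L$, raise $\theta_i$ to $\theta_L$. For $i=p+1\le L$, multiply every $\theta_j$ with $j>p$ by $\theta_p/\theta_{p+1}$, and divide every $\kappa_l$ with $l>p$ by the same number. All means remain at most $\theta_1$.

Let $c_i$ be the term of $\bar C$ with index $i$, and let $\Psi_i(v)=\sum_{a\in v}\psi(\mu_a,\mu^{(i)}_a)$. By (4), a feasible $q$ has $\sum_vq(v)\Psi_i(v)\ge1-\theta_1$ for every $i$. It therefore suffices to prove that
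$$\sum_{i=2}^Kc_i\Psi_i(v)\le r(v)\qquad\text{for every }v.\tag{6}$$

Put $x_j=\theta_j-\theta_{j+1}$ and $y_m=\kappa_m-\kappa_{m+1}$. Summation by parts in both indices gives
$$r(v)=\sum_{j<K}\sum_{m\le L}x_jy_mn_{jm},\qquad n_{jm}=\min(j,m)-|\{(i,l)\in v:i\le j,\ l\le m\}|\ge0.$$
The terms with $j\ge L$ sum to
$$\sum_{(i,l)\in v:\,i>L}(\theta_L-\theta_i)\kappa_l=\sum_{i>L}c_i\Psi_i(v).$$

Now fix $p<L$. Let $U$ be the set of slots $l\le p$ that hold an arm with index above $p$. Let $W$ be the set of arms $i\le p$ that are absent from the first $p$ slots. Then $|U|=|W|=n_{pp}$, and the terms with $\max(j,m)=p$ sum to
$$n_{pp}x_py_p+x_p\sum_{l\in U}(\kappa_l-\kappa_p)+y_p\sum_{i\in W}(\theta_i-\theta_p).\tag{7}$$
Write $b=\kappa_p\psi(\theta_{p+1},\theta_p)$ and $b'=\kappa_{p+1}\psi(\theta_p,\theta_{p+1})$, so that $c_{p+1}=x_py_p/(b+b')$. The instance $\nu^{(p+1)}$ changes only the pairs with exactly one index above $p$. By homogeneity,
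$$\Psi_{p+1}(v)\le b\sum_{l\in U}\frac{\kappa_l}{\kappa_p}+b'\sum_{i\in W}\frac{\theta_i}{\theta_p}\le(b+b')\Bigl(n_{pp}+\sum_{l\in U}\frac{\kappa_l-\kappa_p}{\kappa_p}+\sum_{i\in W}\frac{\theta_i-\theta_p}{\theta_p}\Bigr).$$
Since $y_p\le\kappa_p$ and $x_p\le\theta_p$, the product $c_{p+1}\Psi_{p+1}(v)$ is at most (7). The groups of terms used are disjoint, so (6) follows.

Finally, let $\nu\in\Theta_\eta$ and choose $p$ with $\Delta=x_py_p$. The inequality $\psi(x,y)\le(x-y)^2/y$ gives $c_{p+1}\ge\eta y_p/(2x_p)\ge\eta^3/(2\Delta)$. Since $1-\theta_1\ge\eta$, the last claim follows. □

## C Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The set $\Theta$ is convex in the coordinates $(\log\theta,\log\kappa)$. Follow the segment from $\nu$ to $\nu'$ in these coordinates, and let $\nu^\circ$ be its first point in $\mathcal A(v^*)$. Each $\mu^\circ_a$ lies between $\mu_a$ and $\mu'_a$. Hence $d(\mu_a,\mu^\circ_a)\le d(\mu_a,\mu'_a)$ for all $a$, and $|\mu^\circ_a-\mu_a|\le\tau$ on $v^*$.

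By continuity, $\theta^\circ_{p(i)}\ge\theta^\circ_i$ for all $i\ge2$, with equality for some $i_0$. In particular, every $\mu^\circ_a$ is at most $\mu^\circ_{1,1}\le1-\eta+\tau$.

Set $z_l=\log(\mu_{l,l}/\mu^\circ_{l,l})$ for $l\le L$ and $z_i=0$ for $i>L$. Then $|z_i|\le\zeta:=2\tau/\eta$. For $t\in[3\zeta,4\zeta]$, define
$$\theta''_i=\theta^\circ_i\,e^{z_i+(i-1)t},\qquad\kappa''_l=\kappa^\circ_l\,e^{-(l-1)t}.$$
We have $\mu''=\mu$ on $v^*$, and $|\log(\mu''_a/\mu^\circ_a)|\le4K\zeta$ for all $a$. For $\tau\le1/B$, all $\mu^\circ_a$ and $\mu''_a$ are at most $1-\eta/2$, so $\nu''\in\Theta$. Moreover $\theta''_{i_0}/\theta''_{p(i_0)}\ge e^{t-2\zeta}>1$, so $v^*$ is suboptimal under $\nu''$.

When $e^x\le1-\eta/2$, Pinsker's inequality gives
$$\Bigl|\frac{\partial}{\partial x}d(\mu_a,e^x)\Bigr|=\frac{|e^x-\mu_a|}{1-e^x}\le\frac2\eta\sqrt{d(\mu_a,e^x)}.$$
Thus $\sqrt{d(\mu_a,e^x)}$ is $(1/\eta)$-Lipschitz in $x$ on this range, and
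$$\sqrt{d(\mu_a,\mu''_a)}\le\sqrt{d(\mu_a,\mu'_a)}+B\tau.$$
Minkowski's inequality and $\sum_aq_a=L|q|$ give the stated bound for every design.

It remains to choose $t$. For $i<j$, the quantity $\log(\theta''_j/\theta''_i)$ is affine in $t$ with slope at least one. Its absolute value is below $\zeta/K^2$ on a set of length at most $2\zeta/K^2$. These $K(K-1)/2$ sets cannot cover $[3\zeta,4\zeta]$, and we choose $t$ outside all of them.

Let $\theta''_{(l)}$ be the $l$-th largest coordinate of $\theta''$. For $l\le L$, put
$$\alpha_l=\log(\theta''_{(l)}/\theta''_{(l+1)}),\qquad\gamma_l=\log(\kappa''_l/\kappa''_{l+1}),$$
with $\gamma_L=\infty$. Both are at least $\zeta/K^2$.

For $l\le L$, both $\theta''_{(l)}$ and $\theta''_l$ are within a factor $e^{4K\zeta}$ of $\theta^\circ_l$. Hence $\theta''_{(l)}\kappa''_l$ is within a factor $e^{8K\zeta}$ of $\mu_{l,l}$. For $l<L$, it follows that
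$$\alpha_l+\gamma_l\ge\log(\kappa_l/\kappa_{l+1})-16K\zeta\ge\eta/2.$$
So $\max(\alpha_l,\gamma_l)\ge\eta/4$ for every $l\le L$. By (1),
$$\Delta''=\min_{l\le L}\theta''_{(l)}\kappa''_l(1-e^{-\alpha_l})(1-e^{-\gamma_l})\ge\tau/B.\qquad\square$$

*Proof of Lemma 4.* Theorem 2 gives $|q|\le r(q)/\Delta\le K/(2\Delta^2)$. Apply Lemma 3 with $\tau=\epsilon\Delta$. Since $D_q(\mu,\mu'')\ge1$, we obtain $H:=D_q(\mu,\mu')\ge1-B\epsilon\ge1/2$.

Every $v\ne v^*$ has $\bar g_a\le r(v)\le L$ for $a\in v$. Hence $\max_a|\tilde\mu_a-\mu_a|\le\epsilon\sqrt L$, and
$$\sum_aq_a(\tilde\mu_a-\mu_a)^2\le\epsilon^2\Delta\,L\,r(q)\le\epsilon^2KL.$$
Lemma 10 now gives $D_q(\tilde\mu,\mu')\ge H(1-B\epsilon)\ge1-B\epsilon$. □

## D Proofs of the Regret Lower Bounds

*Proof of Theorem 1.* If $T\Delta^2\le2G\Lambda^2$, then $\Lambda\le c\log(2G\Lambda)$ and there is nothing to prove. Assume the opposite.

For $v\ne v^*$, let $q(v)$ be the expected number of plays of $v$ under $\nu$, and set $q(v^*)=0$. Then $r(q)=R_T(\nu)$, and (3) gives $|q|\le G\Lambda/\Delta^2$. Let $F$ be the event that $v^*$ is played at least $T/2$ times. By Markov's inequality, $\mathbb P_\nu(F)\ge1-2|q|/T\ge1-1/\Lambda$.

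Take any confusing $\nu'$, and apply Lemma 3 with $\tau=\Delta/(BG\Lambda)$. Under the resulting $\nu''$, each play of $v^*$ costs at least $\Delta''\ge\Delta/(BG\Lambda)$. Since $\log(e+x)/x$ is decreasing, (3) yields
$$\mathbb P_{\nu''}(F)\le\frac{2G\log(e+T\Delta''^2)}{T\Delta''^2}\le\frac{B(G\Lambda)^3}{T\Delta^2}.$$
Plays of $v^*$ contribute no divergence between $\nu$ and $\nu''$. Fact 9 and $\log(T\Delta^2)\ge\Lambda-1$ therefore give
$$D_q(\mu,\mu'')\ge\Lambda-B\log(2G\Lambda)=:H.$$
We may assume $H>0$. By Lemma 3, $\sqrt{D_q(\mu,\mu')}\ge\sqrt H-B/\sqrt\Lambda$. Since $H\le\Lambda$, this implies $D_q(\mu,\mu')\ge H-2B$.

This bound holds for every confusing $\nu'$. If $H-2B>0$, then $q/(H-2B)$ is feasible in (2), so $R_T(\nu)\ge C^*(\nu)(H-2B)$. Otherwise this inequality is trivial. □

*Proof of Theorem 7.* Pass to a sequence of horizons that attains the limit inferior. We may assume that the suprema are bounded along it.

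Fix a small $x>0$. Take $\theta_1=\frac12+x$ and $\frac12=\theta_2>\dots>\theta_L=\frac12-x^2$, with the remaining arms distinct in $[\frac14,\frac13]$. At horizon $T>L$, take $\kappa_l=T^{-2}(1-l/T)$ for $2\le l\le L$. In (5), the terms with $3\le i\le L$ vanish as $T\to\infty$, and each term with $i>L$ is at most $c$. Thus
$$\limsup_TC^*(\nu)\le\frac x{d(\frac12,\frac12+x)}+cK.\tag{8}$$

Fix $i\in\{2,\dots,L\}$ and a small $\xi>0$, and obtain $\nu'$ by raising $\theta_i$ to $\theta_1+\xi$. For fixed distinct arm parameters, $\bar C$ is bounded uniformly in $\kappa$. The regret is therefore $O(\log T)$ under both $\nu$ and $\nu'$.

Let $F$ be the event that arm 1 occupies slot 1 in at least $T/2$ rounds. The first summand in (1) gives $\mathbb P_\nu(F)\to1$ and $\mathbb P_{\nu'}(F)=O(\log T/T)$. Slots $2,\dots,L$ contribute only $O(1/T)$ to the divergence in Fact 9. So under $\nu$, the expected number of rounds with arm $i$ in slot 1 is at least $(1-o(1))\log T/d(\theta_i,\theta_1+\xi)$.

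Using (1) again and letting $\xi\to0$, we obtain
$$\liminf_T\frac{R_T(\nu)}{\log T}\ge\sum_{i=2}^L\frac{\theta_1-\theta_i}{d(\theta_i,\theta_1)}.$$
As $x\to0$, this sum is asymptotic to $(L-1)/(2x)$, while the right side of (8) is asymptotic to $1/(2x)$. □

## E Main Regret Bound: Proof of Theorem 5

Generate the observations of all pilot levels in advance, and let $\mathcal P$ be their $\sigma$-field. Independently, generate for each pair an i.i.d. sequence from which the record is filled. The quantities $m_k$, $m'_k$, $q^{(k)}$ and the counts $N_a$ do not depend on the outcome of any test, so they are $\mathcal P$-measurable.

The residual design has marginals at most $KL$. The initialization therefore ensures that, after Step 3 of epoch $k$,
$$N_a\ge\sum_{j\le k}q^{(j)}_a.\tag{9}$$

Let $Z_k=D_N(\bar\mu,\mu)=\sum_aN_a\,d(\bar\mu_a,\mu_a)$, evaluated at the end of epoch $k$. Given $\mathcal P$, its summands are independent. For $0<\lambda<1$, integrating the tail bound in Fact 8 shows that each summand has exponential moment of order $\lambda$ at most $1+2\lambda/(1-\lambda)$. Taking $\lambda=s/(s+1)$ with $s\ge1$, and then $\lambda=1/2$, gives
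$$\mathbb P(Z_k\ge\beta(s)\mid\mathcal P)\le4^{-s},\qquad\mathbb P(Z_k\ge x)\le3^{KL}e^{-x/2}.\tag{10}$$

Let $F_k$ be the regret of the last $4^k$ rounds of epoch $k$. Let $Y_k$ be $r(q^{(k)})$ plus the regret of the pilot levels run in that epoch. Since $r(\rho)\ge0$, the total regret of Step 3 through epoch $k$ is at most $\sum_{j\le k}r(q^{(j)})$. With $k_T=\max(1,\lceil\log_4T\rceil)$, we obtain
$$R_T(\nu)\le B_0+\sum_{k\le k_T}\mathbb E[F_k+Y_k].\tag{11}$$

Five lemmas control the right side of (11). We state them here and prove them in Appendices F–J.

**Lemma 11.** (Pilot accuracy) *There are $\mathcal P$-measurable variables $X_m\ge1$ with $X_m\ge X_{m-1}/2$ and $\mathbb P(X_m\ge x)\le e^{1-x}$ such that, with $h_m=2^{-m}X_m$,*
$$|\hat\mu_{m,a}-\mu_a|\le\frac{\sqrt{h_m(g_a+h_m)}}{2L},\qquad|\hat r_m(v)-r(v)|\le\min\Bigl\{\sqrt{h_m(r(v)+h_m)},\ h_m+\frac{r(v)}4\Bigr\}.\tag{12}$$
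*The regret of level $m$ is at most $B_02^mX_m$.*

In particular,
$$\tfrac34\Delta-h_m\le\hat\Delta_m\le\tfrac54\Delta+h_m,\qquad r(v)\le\tfrac43(\hat r_m(v)+h_m).\tag{13}$$

**Lemma 12.** (Wrong exploitation) *$\sum_{k\le k_T}\mathbb EF_k\le c\min\{\sqrt T,1/\Delta\}$.*

When $\Delta>0$, put $m_0=\lceil\log_2(1/\Delta)\rceil\ge1$, so that $1\le2^{m_0}\Delta<2$. Index the later epochs as $k=m_0+n$ with $n\ge1$. Define
$$\mathcal G_n=\{X_m\le(n+|m-m_0|)^{1/8}\text{ for all }m\ge1\},\qquad\mathcal S_n=\mathcal G_{\lceil\sqrt n\rceil}\cap\{Z_{m_0+n}\le n^{1/8}\}.$$
The events $\mathcal G_n$ increase with $n$, and a union bound gives $\mathbb P(\mathcal G_n^c)\le cn^{-20}$. By (10), $\mathbb P(\mathcal S_n^c)\le cn^{-10}$ for $n\ge B_0$.

**Lemma 13.** (Arbitrary epoch) *We have $\mathbb EY_k\le B_02^k$. If $\Delta>0$, then also $(\mathbb EY_{m_0+n}^2)^{1/2}\le B_0n^2/\Delta$.*

**Lemma 14.** (Typical epoch) *Let $\Delta>0$, $n\ge c$, $k=m_0+n$ and $m=m_k$. On $\mathcal G_n$,*
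$$\tfrac13n^{3/4}\le2^m\Delta\le8n^{3/4},\qquad\tfrac n2\le k-m\le n,\qquad h_m\le4n^{-5/8}\Delta,\qquad2^{m'_k}\Delta\le24n.$$
*Moreover, $\hat v_m=v^*$ and $r(q^{(k)})\le B_0/\Delta$ on this event.*

**Lemma 15.** (Leading term) *Let $\nu\in\Theta_\eta$, $\Delta>0$, $n\ge B$ and $k=m_0+n$. On $\mathcal S_n$, the test in epoch $k$ passes and*
$$r(q^{(k)})\le C^*(\nu)\log4+Bn^{-1/4}/\Delta.$$

*Proof of Theorem 5.* Since $2^{k_T}\le2\sqrt T$, inequality (11) and Lemmas 12 and 13 give $R_T\le B_0\sqrt T$.

Now let $\Delta>0$ and $n_T=\max(k_T-m_0,0)$. Then $n_T\log4\le\Lambda+\log4$. Suppose that events $\mathcal H_n$ satisfy $\mathbb P(\mathcal H_n^c)\le cn^{-10}$ for all $n\ge\bar n\ge1$. Lemma 13 bounds the contribution of the epochs $k<m_0+\bar n$ by $B_0\bar n^3/\Delta$. For $n\ge\bar n$, Cauchy–Schwarz gives $\mathbb E[Y_{m_0+n}\mathbf 1\{\mathcal H_n^c\}]\le B_0n^{-3}/\Delta$. Hence
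$$R_T\le\frac{B_0\bar n^3}\Delta+\mathbb E\sum_{n=\bar n}^{n_T}Y_{m_0+n}\mathbf 1\{\mathcal H_n\}.\tag{14}$$
Each level is run at most once. By Lemma 11, all the levels with $2^m\le x$ together have expected regret at most $B_0x$.

For part (ii), take $\mathcal H_n=\mathcal G_n$ and $\bar n=c$. By Lemma 14, the levels counted in (14) have $2^m\le24n_T/\Delta$, and each design costs at most $B_0/\Delta$. Thus $R_T\le B_0\Lambda/\Delta$.

For part (i), take $\mathcal H_n=\mathcal S_n$ and $\bar n=B$. By Lemma 15, Step 5 is not reached on $\mathcal S_n$. The levels counted in (14) therefore have $2^m\le8n_T^{3/4}/\Delta$. Summing the design costs in Lemma 15 gives
$$R_T\le C^*n_T\log4+\frac{B(1+n_T^{3/4})}\Delta.$$
Theorem 2 gives $1/\Delta\le BC^*$, and part (i) follows. □

## F Proof of Lemma 11

Let $W_m=\max_aM_a(\hat\mu_{m,a}-\mu_a)^2$, with the counts of level $m$. The true instance is a candidate in the fit, so $W_m\le4\max_aM_a(\check\mu_a-\mu_a)^2$. Conditionally on the earlier levels, Fact 8 gives $\mathbb P(W_m\ge t)\le2KLe^{-t/2}$.

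Define $X_0=1$ and $X_m=\max\{1,X_{m-1}/2,W_m/w\}$. For $x>1$,
$$\mathbb P(X_m\ge x)\le\sum_{j=0}^{m-1}\mathbb P(W_{m-j}\ge2^jwx)\le2KL\sum_{j\ge0}(4eKL)^{-2^jx}\le e^{-x}.$$

We prove (12) by induction. Assume that $\hat r_{m-1}\le\frac54r+h_{m-1}$, which is true for $m=1$. Since $h_{m-1}\le4h_m$ and $2^{-m}\le h_m$,
$$\hat r_{m-1}(v^a)+2^{-m}\le5(g_a+h_m).$$
Consequently $(\hat\mu_{m,a}-\mu_a)^2\le wX_m/M_a\le h_m(g_a+h_m)/(4L^2)$, which is the first inequality in (12).

Since $g_a\le r(v)$ for $a\in v$,
$$|\hat\mu_m(v)-\mu(v)|\le\tfrac12\sqrt{h_m(r(v)+h_m)}\le\tfrac12h_m+\tfrac14r(v).$$
This implies $|\max_v\hat\mu_m(v)-\max_v\mu(v)|\le h_m/2$. Adding these two estimates gives the second inequality in (12), which contains the next induction hypothesis.

Finally, $r(v^a)\le\frac43(\hat r_{m-1}(v^a)+h_{m-1})$ for $m\ge2$, and $r(v^a)\le L$ for every $m$. Substituting the definition of $M_a$ gives $\sum_aM_ar(v^a)\le B_02^mX_m$. □

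## G Proof of Lemma 12

Suppose that $\hat v_m$ is suboptimal. By (12) and (13),
$$\hat\Delta_m\le\hat r_m(v^*)\le h_m,\qquad\Delta\le r(\hat v_m)\le\tfrac43h_m.$$
Write $s=k-m$. If $\hat v_m$ is played in Step 4 of epoch $k$, then $X_m\ge2^m\hat\Delta_m\ge s^{3/4}$. Also $\nu\in\mathcal A(\hat v_m)$, so $Z_k\ge\beta(s)$. By (10), the latter event has probability at most $4^{-s}$ given $\mathcal P$. If $\hat v_m$ is played in Step 5 with $m=m'_k$, then $X_m\ge4s$.

In either case $F_k\le\frac432^m4^sX_m$. Summing over $k$ and $m$ gives
$$\sum_{k\le k_T}\mathbb EF_k\le\frac43\sum_{m\le k_T}2^m\,\mathbb E\Bigl[X_m\mathbf 1\{X_m\ge\tfrac342^m\Delta\}\sum_{s\ge0}\bigl(\mathbf 1\{s^{3/4}\le X_m\}+4^s\mathbf 1\{4s\le X_m\}\bigr)\Bigr].$$
The inner sum is at most $1+X_m^{4/3}+\frac434^{X_m/4}$, so its product with $X_m$ is at most $ce^{X_m/2}$. Since $\mathbb Ee^{3X_m/4}\le c$, the right side is at most
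$$c\sum_{m\le k_T}2^m\exp(-\tfrac3{16}2^m\Delta)\le c\min\{2^{k_T},1/\Delta\}.\qquad\square$$

## H Proof of Lemma 13

Let $m=m_k$ and $s=k-m\ge1$, so that $\hat\Delta_m\ge2^{-m}$. By Theorem 2, the design $q=q^*(\hat\nu_m)$ has $\hat r_m(q)\le K/(2\hat\Delta_m)$ and $|q|\le K/(2\hat\Delta_m^2)$. Using (13),
$$r(q^{(k)})\le\frac{B_0}{\hat\Delta_m}\Bigl(1+\frac{h_m}{\hat\Delta_m}\Bigr)+KL+s4^mr(\hat v_m)\le B_0s2^mX_m.\tag{15}$$
Only levels up to $m'_k$ can be run in epoch $k$. Hence, also when $s=0$,
$$Y_k\le B_0\sum_{m\le k}(k-m+1)2^mX_m\mathbf 1\{m\le m'_k\}.\tag{16}$$
Taking expectations proves the first claim.

Now let $k=m_0+n$, and apply the triangle inequality in $L^2$ to (16). The terms with $2^{m-m_0}<32n$ contribute at most $B_0n^22^{m_0}$.

Consider $m=m_0+j$ with $2^j\ge32n$. If $m\le m'_k$, then level $m-1$ failed the condition that defines $m'_k$. By (13), $\frac382^j-X_{m-1}<4n$, and so $X_m\ge X_{m-1}/2\ge2^j/8$. The $L^2$ norm of $X_m\mathbf 1\{X_m\ge2^j/8\}$ is at most $c4^{-j}$. These terms therefore contribute at most $B_0n2^{m_0}$. Since $2^{m_0}<2/\Delta$, the second claim follows. □

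## I Proof of Lemma 14

Work on $\mathcal G_n$, with $n$ larger than a suitable absolute constant. For $m\le m_0$ we have $k-m=n+|m-m_0|\ge n$. By (13),
$$2^m\hat\Delta_m\le\tfrac52+(k-m)^{1/8}<(k-m)^{3/4}.$$
Thus $m_k>m_0$. For $m_0<m\le k$, (13) gives
$$\tfrac342^m\Delta-(2n)^{1/8}\le2^m\hat\Delta_m\le\tfrac542^m\Delta+(2n)^{1/8}.\tag{17}$$

By the left inequality, the first $m$ with $2^{m-m_0}\ge2n^{3/4}$ meets the condition that defines $m_k$. Likewise, the first $m$ with $2^{m-m_0}\ge6n$ meets the condition that defines $m'_k$. This proves the upper bounds on $2^{m_k}\Delta$ and $2^{m'_k}\Delta$, and also $n/2\le k-m_k\le n$.

At $m=m_k$, the right side of (17) is at least $(n/2)^{3/4}$. Hence $2^m\Delta\ge n^{3/4}/3$, and
$$h_m\le3(2n)^{1/8}n^{-3/4}\Delta\le4n^{-5/8}\Delta.$$
By (13), $\hat v_m=v^*$ and $\hat\Delta_m\ge\Delta/2$. The first inequality in (15) then gives $r(q^{(k)})\le B_0/\Delta$. □

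## J Proof of Lemma 15

*One design.* Fix an integer $j$ with $\sqrt n\le j\le n$, so that $\mathcal G_j$ holds on $\mathcal S_n$. Let $\hat\nu$ be the estimate used in Step 2 of epoch $m_0+j$. Put $\hat q=q^*(\hat\nu)$ and $\epsilon=j^{-5/16}$.

By Lemma 14, $\hat\nu$ has best allocation $v^*$, and its level satisfies $h_m\le4\epsilon^2\Delta$. Thus (12) gives
$$|\hat\mu_a-\mu_a|\le2\epsilon\sqrt{\Delta\bar g_a},\qquad|\hat r(v)-r(v)|\le3\epsilon\,r(v).\tag{18}$$
For $n\ge B$, the values of $\Delta$ and $\bar g_a$ under $\hat\nu$ are therefore within a factor two of the true ones. Since $\hat\theta_i=\hat\mu_{i,1}$ and $\hat\kappa_l=\hat\mu_{1,l}/\hat\mu_{1,1}$, we also have $\hat\nu\in\Theta_{\eta/2}$.

Apply Lemma 4 at $\nu$, with $\tilde\mu=\hat\mu$ and accuracy $2\epsilon$. It covers every instance that is confusing for $\hat\nu$, so $q^*(\nu)/(1-B\epsilon)$ is feasible for $\hat\nu$. The optimality of $\hat q$ and (18) give
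$$r(\hat q)\le(1+Bj^{-5/16})\,C^*(\nu).\tag{19}$$
Next apply Lemma 4 at $\hat\nu$, with $\tilde\mu=\mu$ and accuracy $6\epsilon$. For every $\nu'\in\mathcal A(v^*)$ with $|\mu'_a-\mu_a|\le j^{-5/16}\Delta$ on $v^*$, it gives
$$D_{\hat q}(\mu,\mu')\ge1-Bj^{-5/16}.\tag{20}$$

*Cost.* In epoch $k$ we have $s\ge n/2$, and the term $s4^m\delta_{v^*}$ has zero regret. By (19) with $j=n$, and by $C^*\le K/(2\Delta)$,
$$r(q^{(k)})\le(1+2n^{-1/4})(1+Bn^{-5/16})C^*\log4+2KLn^{-1/4}\le C^*\log4+\frac{Bn^{-1/4}}\Delta.$$

*Test.* Let $m=m_k$ and $s=k-m$. Suppose that some $\nu'\in\mathcal A(v^*)$ has $D_N(\bar\mu,\mu')<\beta(s)$. For $n\ge B$ we have $\beta(s)\le2s$ and $Z_k\le s$. By (9), $N_a\ge s4^m$ on $v^*$. Pinsker's inequality and Lemma 14 give
$$|\mu'_a-\mu_a|\le2^{1-m}\le6n^{-3/4}\Delta\le n^{-5/16}\Delta\qquad(a\in v^*).$$
So (20) applies to this same $\nu'$ for every $j\in[\sqrt n,n]$.

In epoch $m_0+j$, the value of $s$ is at most $j$. Summing the designs in (9), we obtain $N_a\ge n^{3/4}/2$ for every pair, and
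$$H:=D_N(\mu,\mu')\ge(\log4)\sum_{\sqrt n\le j\le n}(1+j^{-1/4})(1-Bj^{-5/16})\ge(\log4)(n-\sqrt n)(1+\tfrac12n^{-1/4}).$$
Thus $H\ge n\log4+\frac12n^{3/4}$ for $n\ge B$.

On $\mathcal S_n$, Pinsker's inequality gives $\sum_aN_a(\bar\mu_a-\mu_a)^2\le n^{1/8}/2$, and hence $\max_a|\bar\mu_a-\mu_a|\le n^{-5/16}$. By Lemma 10, for $n\ge B$,
$$D_N(\bar\mu,\mu')\ge H(1-2\eta^{-2}n^{-5/16})\ge n\log4+\tfrac14n^{3/4}\ge\beta(n)\ge\beta(s).$$
This contradicts the choice of $\nu'$, so the test passes. □
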